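# A Linear Error Bound for Asymptotically Strict Pseudocontractions and a Penalized Hybrid Method for Minimization, Equilibrium, Variational Inequality and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a continuous asymptotically $\kappa$-strict pseudocontraction in the intermediate sense, with $0\le\kappa<1$ and error sequences $\{\gamma_n\},\{c_n\}$, on a closed convex subset of a real Hilbert space. We prove that if one orbit is bounded, then $S$ has fixed points and
$$d(x,\operatorname{Fix}(S))\le 4480(1-\kappa)^{-5}\limsup_n\|x-S^nx\|.$$
We use this bound in a hybrid method for the common solution problem of Ceng and Ho. The method converges strongly to the nearest solution, provided that one exists and that one of two kinds of information is given. The first is the order of decay of the errors. The second is a bound below 1 for $\kappa$ together with a regularity modulus for the intersection, and then nothing about the errors is needed. When $c_n\equiv0$, the bound for $\kappa$ can be dropped as well. An example in $\mathbf R^4$ shows that no deterministic method based on evaluations of $S$ can do without both kinds of information.

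## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We write $P_D$ for the metric projection onto a closed convex set $D$, and $d(x,D)$ for the distance from $x$ to $D$. A mapping $A:C\to H$ is *$\eta$-inverse strongly monotone* ($\eta$-ism), where $\eta>0$, if $\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2$ on $C$.

We consider three kinds of constraints.

* $\Gamma$ is the set of minimizers over $C$ of a differentiable convex function $f$.
* $\mathrm{VI}(C,A_i)$ consists of the $x\in C$ with $\langle A_ix,y-x\rangle\ge0$ for all $y\in C$.
* $\mathrm{GMEP}(\Theta_k,\varphi_k,B_k)$ consists of the $x\in C$ with $\Theta_k(x,y)+\varphi_k(y)-\varphi_k(x)+\langle B_kx,y-x\rangle\ge0$ for all $y\in C$.

Put
$$\Omega=\Gamma\cap\bigcap_{i=1}^N\mathrm{VI}(C,A_i)\cap\bigcap_{k=1}^M\mathrm{GMEP}(\Theta_k,\varphi_k,B_k).$$
Our assumption on these data is the following.

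**(H)** The mappings $\nabla f$, $A_i$, $B_k$ are $(1/L)$-ism, $\eta_i$-ism and $\mu_k$-ism, respectively. For $r>0$, each resolvent
$$T^k_rx=\{z\in C:\Theta_k(z,y)+\varphi_k(y)-\varphi_k(z)+\tfrac1r\langle y-z,z-x\rangle\ge0\ \ \forall y\in C\}$$
is a single-valued firmly nonexpansive mapping of $H$ into $C$.

These are the properties that Ceng and Ho [1] draw from their hypotheses, through the Baillon–Haddad theorem and [1, Lemma 22]. The last constraint is a fixed point problem for a class introduced by Sahu, Xu and Yao [2].

**Definition 1.** A mapping $S:C\to C$ is an *asymptotically $\kappa$-strict pseudocontraction in the intermediate sense*, where $0\le\kappa<1$, if there are nonnegative sequences $\gamma_n\to0$ and $c_n\to0$ such that, for all $x,y\in C$ and $n\ge1$,
$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa\|(x-S^nx)-(y-S^ny)\|^2+c_n.\tag{1}$$

The case $c_n\equiv0$ is due to Kim and Xu [3]. If also $\kappa=0$, one obtains the asymptotically nonexpansive mappings of Goebel and Kirk [4]. The main result of [1] can be summarized as follows.

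**Theorem CH** ([1, Theorem 24]). *Let $S$ be uniformly continuous and satisfy (1), and let $F=\Omega\cap\operatorname{Fix}(S)$ be nonempty and bounded. Under the conditions of [1] on the data and parameters, the shrinking projection extragradient method with step sizes $\lambda_n$ and regularization parameters $\alpha_n$ converges strongly to $P_Fx_0$. Its $n$th half-space is enlarged by*
$$\theta_n=(\gamma_n+\lambda_n\alpha_n)\sup_{p\in F}\|x_n-p\|^2+3\lambda_n\alpha_n(1+\gamma_n)^2\sup_{p\in F}\|p\|^2+c_n .$$

To run this method one needs $\kappa$, every $\gamma_n$ and $c_n$, and two suprema over the unknown set $F$. Ge [5] and Ge, Yu and Zhao [6] removed such boundedness assumptions by using variable coefficients. To our knowledge, however, all published half-space methods for this class use the error sequences. For asymptotically nonexpansive mappings on bounded sets, Dehghan [7] gave a scheme that does not use them. It projects onto convex hulls of sublevel sets of $\|z-S^nz\|$, which finitely many evaluations of $S$ do not determine.

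In this paper we replace knowledge of the errors by an error bound. For $\kappa=0$ such a bound follows from nonlinear ergodic theory, because the mean of a bounded orbit is a fixed point (see [8, 9]). That fact fails for every $\kappa>0$. Indeed, put $l=(1+\kappa)/(1-\kappa)$, and define $Sx=-lx$ for $x\le0$ and $Sx=-x/l$ for $x\ge0$. This involution of $\mathbf R$ satisfies (1) with $\gamma_n=c_n=0$. Its only fixed point is $0$, but the orbit of $-1$ has mean $(l-1)/2$.

We show in Section 3 that a linear error bound nevertheless holds for all $\kappa<1$, with a constant independent of $\{\gamma_n\}$ and $\{c_n\}$. Section 4 contains the resulting improvement of Theorem CH. Section 5 shows that some prior information remains necessary.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. Recall that $z=P_Dx$ if and only if $z\in D$ and $\langle x-z,y-z\rangle\le0$ for all $y\in D$. We also use Browder's demiclosedness principle: if $W:C\to C$ is nonexpansive, $x_n\rightharpoonup w$ and $x_n-Wx_n\to0$, then $Ww=w$.

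**Lemma 2.** *Assume (H) and $\Omega\ne\emptyset$. Fix $\lambda_0\in(0,2/L)$, $\lambda_i\in(0,2\eta_i)$ and $r_k\in(0,2\mu_k)$. Let $W$ be the composition, in any order, of all the mappings*
$$P_C(I-\lambda_0\nabla f),\qquad P_C(I-\lambda_iA_i),\qquad T^k_{r_k}(I-r_kB_k).$$
*Then $W:C\to C$ is nonexpansive and $\operatorname{Fix}(W)=\Omega$.*

*Proof.* This is standard. Each factor has the form $U=J(I-rB)$, with $J$ firmly nonexpansive, $B$ $\mu$-ism and $0<r<2\mu$. Its fixed points are the solutions of the corresponding problem. Since
$$\|(I-rB)x-(I-rB)y\|^2\le\|x-y\|^2-r(2\mu-r)\|Bx-By\|^2,$$
$U$ is nonexpansive. If $p\in\Omega$ and $\|Ux-p\|=\|x-p\|$, then $Bx=Bp$, and firm nonexpansiveness gives $Ux=x$. Hence a fixed point of $W$ is fixed by each factor in turn. ∎

From now on $S$ is continuous and satisfies (1). Continuity shows that $S^nx\to x$ implies $Sx=x$. Put $G_n=I-S^n$ and $\nu=(1-\kappa)/2$. Expanding the left side of (1) gives the equivalent inequality
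$$\nu\|G_nx-G_ny\|^2\le\langle G_nx-G_ny,x-y\rangle+\tfrac12(\gamma_n\|x-y\|^2+c_n).\tag{2}$$
Therefore $V_n=I-2\nu G_n=\kappa I+(1-\kappa)S^n$, which maps $C$ into $C$, satisfies
$$\|V_nx-V_ny\|\le(1+\gamma_n)\|x-y\|+\sqrt{c_n}.\tag{3}$$
In particular, *if one orbit is bounded, then the union of the orbits starting in any bounded set is bounded.*

**Definition 3.** A number $q\ge2$ is *admissible* for $S$ if, for all $x,y\in C$,
$$\limsup_n\big(\|G_nx-G_ny\|^2-q\langle G_nx-G_ny,x-y\rangle\big)\le(4q)^{-8}\|x-y\|^2.\tag{4}$$

By (2), every $q\ge2/(1-\kappa)$ is admissible. The slack on the right of (4) will allow us to find $q$ from evaluations of $S$ when $c_n\equiv0$.

Completing the square in (4) gives
$$\limsup_n\|G_nx-G_ny-\tfrac q2(x-y)\|\le(\tfrac q2+1)\|x-y\|.$$
By the triangle inequality,
$$\limsup_n\|S^nx-S^ny\|\le q\|x-y\|.\tag{5}$$

The next lemma provides approximate points of Browder's regularization path [10].

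**Lemma 4.** *Suppose that $S$ has a bounded orbit. For $z\in C$ and $\alpha>0$ there is a bounded sequence $\{y_m\}\subset C$ with $G_my_m+\alpha(y_m-z)\to0$.*

*Proof.* Define $\Phi_m:C\to C$ by $\Phi_my=(V_my+2\nu\alpha z)/(1+2\nu\alpha)$. Then
$$y-\Phi_my=\frac{2\nu}{1+2\nu\alpha}\big(G_my+\alpha(y-z)\big).$$
By (3) there is $\theta<1$ such that $\|\Phi_mx-\Phi_my\|\le\theta\|x-y\|+\sqrt{c_m}$ for all large $m$. Put $\beta=\sup_m\|\Phi_mz-z\|<\infty$. For large $m$, induction on $k$ gives
$$\|\Phi_m^kz-z\|\le\frac{\beta+\sqrt{c_m}}{1-\theta},\qquad\|\Phi_m^{k+1}z-\Phi_m^kz\|\le\theta^k\beta+\frac{\sqrt{c_m}}{1-\theta}.$$
Take $y_m=\Phi_m^mz$. ∎

Fix a Banach limit $\operatorname{LIM}$. For a bounded sequence $\{w_n\}\subset H$, define the vector $\operatorname{LIM}w_n$ by $\langle\operatorname{LIM}w_n,u\rangle=\operatorname{LIM}\langle w_n,u\rangle$. It belongs to the closed convex hull of the sequence. Its norm is at most $(\operatorname{LIM}\|w_n\|^2)^{1/2}$, and this last expression is a shift-invariant seminorm.

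Finally, put
$$R_nx=\frac1n\sum_{j=n+1}^{2n}S^jx,\qquad\sigma_n(x)=\Big(\frac1n\sum_{j=n+1}^{2n}\|x-S^jx\|^2\Big)^{1/2}.$$
Both are computed from $2n$ evaluations of $S$, and $\|x-R_nx\|\le\sigma_n(x)$.

## 3. Error Bound Theorem

In this section we estimate the distance to $\operatorname{Fix}(S)$. Averaging along orbits by an invariant mean is a device of Takahashi [11], and the sets $E_\delta$ below are modeled on enlargements of monotone operators [12]. The main new point is Step 2: a point close to the mean of its own orbit has an orbit of small mean square oscillation.

**Theorem 5.** *Let $S:C\to C$ be continuous, satisfy (1) and have a bounded orbit, and let $q$ be admissible. Then $\operatorname{Fix}(S)$ is nonempty, closed and convex. If $w_i\in C$, $w_i\rightharpoonup w$, $n_i\to\infty$ and $\sigma_{n_i}(w_i)\to s$, then*
$$d(w,\operatorname{Fix}(S))\le140\,q^5s.\tag{6}$$
*In particular, for every $x\in C$,*
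$$d(x,\operatorname{Fix}(S))\le\frac{4480}{(1-\kappa)^5}\limsup_n\|x-S^nx\|.\tag{7}$$

*Proof.* Define $R:C\to C$ by $Rx=\operatorname{LIM}_jS^jx$, and put
$$G=I-R,\qquad v_m(x)=\big(\operatorname{LIM}_j\|S^jx-S^{j+m}x\|^2\big)^{1/2},\qquad v(x)=\limsup_mv_m(x).$$
By (5),
$$\|Rx-Ry\|\le q\|x-y\|,\qquad v_m(x)\le q\|G_mx\|.\tag{8}$$
For $\delta\ge0$, let $E_\delta$ be the set of all $a\in C$ such that
$$\limsup_m\big(\nu\|G_my\|^2-\langle G_my,y-a\rangle\big)\le\delta^2\quad\text{for every }y\in C.$$
These sets are convex and increase with $\delta$. They are closed because $\{G_my\}_m$ is bounded. By (2), $\operatorname{Fix}(S)\subset E_0$. Conversely, if $a\in E_0$, the choice $y=a$ gives $S^ma\to a$. Thus
$$\operatorname{Fix}(S)=E_0=\bigcap_{\delta>0}E_\delta .$$

*Step 1. We show that $Rx\in E_{v(x)/\sqrt2}$ for every $x\in C$.*

Fix $m$ and $y$, and put $h(u)=\frac12\|u-y\|^2+2\nu\langle G_my,u\rangle$. For $u\in C$ we have
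$$2\langle G_mu,u-y\rangle=\|u-y\|^2-\|S^mu-y\|^2+\|G_mu\|^2.$$
Expand (2) for $G_m$ at the pair $y$, $u=S^jx$, use this identity, and discard $\nu\|G_mu\|^2$ on the left. This gives
$$\begin{aligned}\nu\|G_my\|^2-\langle G_my,y-S^jx\rangle\le{}&\tfrac12\|S^jx-S^{j+m}x\|^2+h(S^jx)-h(S^{j+m}x)\\&+\tfrac12(\gamma_m\|y-S^jx\|^2+c_m).\end{aligned}\tag{9}$$
The terms containing $h$ cancel under $\operatorname{LIM}_j$. Hence
$$\nu\|G_my\|^2-\langle G_my,y-Rx\rangle\le\tfrac12v_m(x)^2+o(1)\qquad(m\to\infty),\tag{10}$$
uniformly for $x,y$ in bounded sets. The claim follows.

*Step 2. We show that $v(z)\le32q^5\|Gz\|$ for every $z\in C$.*

Write $v=v(z)$ and $b=\|Gz\|$, and suppose that $32q^5b<v$. Put $\ell=4q^3\ge32$. By Lemma 4 there are bounded sequences $\{y_m\},\{u_m\}\subset C$ with
$$G_my_m=-\ell^{-2}(y_m-z)+o(1),\qquad G_mu_m=-\ell^{-4}(u_m-z)+o(1).$$
Let $r_0=\limsup\|y_m-z\|$ and $r=\limsup\|u_m-z\|$. We apply (10) three times, each time discarding its first term. We also use the fact that $t^2\le\alpha t+\beta^2$ implies $t\le\alpha+\beta$ for nonnegative numbers.

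First take $(x,y)=(z,y_m)$. Since $y_m-Rz=(y_m-z)+Gz$,
$$\|y_m-z\|^2\le b\|y_m-z\|+\tfrac12\ell^2v_m(z)^2+o(1).$$
Thus $r_0\le b+\ell v/\sqrt2\le\frac34\ell v$.

Next take $(x,y)=(y_m,u_m)$. By (8), $v_m(y_m)\le q\ell^{-2}\|y_m-z\|+o(1)$. After multiplication by $\ell^4$ we obtain
$$\|u_m-z\|^2\le\|Ry_m-z\|\,\|u_m-z\|+\tfrac12q^2\|y_m-z\|^2+o(1).$$
Also $\|Ry_m-z\|\le q\|y_m-z\|+b$ by (8). Therefore
$$r\le b+(1+2^{-1/2})qr_0\le\sqrt2\,q\ell v=4\sqrt2\,q^4v.\tag{11}$$

Finally take $(x,y)=(u_m,u_m)$. By (8),
$$\limsup_mv_m(u_m)\le q\ell^{-4}r,\tag{12}$$
so that
$$\limsup_m\langle Gu_m,u_m-z\rangle\le\tfrac12q^2\ell^{-4}r^2.\tag{13}$$

We now compare the orbits of $z$ and $u_m$. Put $e_m=(\operatorname{LIM}_j\|G_ju_m-G_jz\|^2)^{1/2}$. By (4),
$$e_m^2\le q\langle Gu_m-Gz,u_m-z\rangle+(4q)^{-8}\|u_m-z\|^2 .$$
Together with (11) and (13), this gives
$$\limsup_me_m^2\le\tfrac12q^3\ell^{-4}r^2+qbr+(4q)^{-8}r^2\le\Big(\frac1{16q}+\frac{\sqrt2}8+\frac1{2048}\Big)v^2\le(0.46\,v)^2 .$$
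Since $S^jx-S^{j+m}x=G_{j+m}x-G_jx$, the triangle inequality and shift invariance give $v_m(z)\le v_m(u_m)+2e_m$. By (11) and (12),
$$v\le q\ell^{-4}r+0.92\,v\le0.93\,v .$$
This contradicts $v>0$.

*Step 3. We show that $\operatorname{Fix}(S)\neq\emptyset$, and that $d(a,\operatorname{Fix}(S))\le96q^5\delta$ for $a\in E_\delta$.*

Let $a\in E_\delta$, and put $K=32q^5$ and $\alpha=1/(2K^2)$. Applying $\operatorname{LIM}$ to (2) shows that $G$ is $\nu$-ism. Hence $V=I-2\nu G=\kappa I+(1-\kappa)R$ is a nonexpansive self-mapping of $C$. The contraction $y\mapsto(Vy+2\nu\alpha a)/(1+2\nu\alpha)$ has a fixed point $z\in C$, and this point satisfies $Gz=-\alpha(z-a)$.

The definition of $E_\delta$ with $y=z$ gives $-\langle Gz,z-a\rangle\le\delta^2$. Thus
$$\|z-a\|\le\delta/\sqrt\alpha,\qquad\|Gz\|\le\sqrt\alpha\,\delta .$$
By Step 2, $v(z)\le\delta/\sqrt2$. By Step 1, $a'=Rz$ belongs to $E_{\delta/2}$. Moreover,
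$$\|a'-a\|=(1+\alpha)\|z-a\|\le\tfrac32K\delta .$$
Repeating the construction produces a Cauchy sequence $a_k\in E_{2^{-k}\delta}$ with $a_0=a$. Its limit belongs to $E_0=\operatorname{Fix}(S)$ and lies within $3K\delta$ of $a$. Since some $E_\delta$ is nonempty by Step 1, fixed points exist.

*Step 4. We prove (6) and (7).*

Passing to a subsequence, assume that $R_{n_i}w_i\rightharpoonup a\in C$. Then $\|a-w\|\le s$.

Fix $m$ and $y$, and put $\beta=\sup_{i,j}\|y-S^jw_i\|^2<\infty$. Average (9), with $x=w_i$, over $n_i<j\le2n_i$. The terms containing $h$ telescope and contribute $O(1/n_i)$. Since
$$\|S^jw_i-S^{j+m}w_i\|^2\le2\|G_jw_i\|^2+2\|G_{j+m}w_i\|^2,$$
the first term on the right contributes at most $2\sigma_{n_i}(w_i)^2+O(1/n_i)$. Letting $i\to\infty$, we get
$$\nu\|G_my\|^2-\langle G_my,y-a\rangle\le2s^2+\tfrac12(\gamma_m\beta+c_m).$$
Hence $a\in E_{\sqrt2s}$. By Step 3,
$$d(w,\operatorname{Fix}(S))\le s+96\sqrt2\,q^5s\le140q^5s .$$
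For (7), take $w_i=x$, $q=2/(1-\kappa)$, and any subsequence along which $\sigma_n(x)$ converges. ∎

## 4. Strong Convergence Theorem

Our method restarts the two half-space iteration of Haugazeau [13] and Nakajo and Takahashi [14]. It uses means of powers of $S$, as Shimizu and Takahashi [15] did for asymptotically nonexpansive mappings. The half-spaces contain no error terms, so they may cut off solutions. To compensate, we select the output of each run by an exact penalty rule (cf. [16, Section 2.4]).

**Algorithm 6.** Let $x_0\in H$, let $W$ be as in Lemma 2, and let $\pi_n:[0,\infty)\to[0,\infty)$ be nondecreasing. At stage $n\ge1$, put $\tau_n=n^{-1/5}$ and $y_0=P_Cx_0$. For $k=0,\dots,n-1$, call $y_k$ a *candidate* if $\|y_k-Wy_k\|\le\tau_n$, and set
$$\begin{aligned}C_k&=\begin{cases}\{z\in C:\langle y_k-R_ny_k,y_k-z\rangle\ge\tau_n\sigma_n(y_k)^2\}&\text{if $y_k$ is a candidate},\\ \{z\in C:\|Wy_k-z\|\le\|y_k-z\|\}&\text{otherwise},\end{cases}\\ Q_k&=\{z\in C:\langle y_k-z,x_0-y_k\rangle\ge0\},\\ y_{k+1}&=P_{C_k\cap Q_k}x_0 .\end{aligned}$$
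End the stage early if $C_k\cap Q_k=\emptyset$. Let $x_n$ be the first candidate of the stage that minimizes
$$\|y-x_0\|+\pi_n(\sigma_n(y)).$$
If there is no candidate, put $x_n=y_0$.

A continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ is called a *regularity modulus* for $F=\Omega\cap\operatorname{Fix}(S)$ if
$$d(w,F)\le\omega\big(d(w,\operatorname{Fix}(S))\big)\quad\text{for all }w\in\Omega\text{ with }\|w-x_0\|\le d(x_0,F).\tag{14}$$
This condition concerns only the relative position of the sets $\Omega$ and $\operatorname{Fix}(S)$.

When $\kappa$ is unknown we use the following rule, an instance of Gold's identification by enumeration [17]. Define finite sets by
$$D_1=\{P_Cx_0\},\qquad D_{n+1}=\tfrac12(D_n+D_n)\cup S(D_n)\cup\{x_n\}.$$
Fix an enumeration of the pairs of integers $(q,J)$ with $q\ge2$ and $J\ge1$. Let $(q_n,J_n)$ be the first pair $(q,J)$ such that
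$$\|G_jx-G_jy\|^2\le q\langle G_jx-G_jy,x-y\rangle+(4q)^{-8}\|x-y\|^2\tag{15}$$
for all $x,y\in D_n$ and $J\le j\le n$. The search is finite, because any pair with $J>n$ qualifies.

**Theorem 7.** *Assume (H). Let $S:C\to C$ be continuous and satisfy (1), and suppose that $F=\Omega\cap\operatorname{Fix}(S)\neq\emptyset$. Put $\varepsilon_n=\frac1n\sum_{j=n+1}^{2n}(\gamma_j+c_j)$. Then the sequence $\{x_n\}$ of Algorithm 6 converges strongly to $P_Fx_0$ in each of the following cases:*

*(a) $\pi_n(t)=\rho_nt$, where $0<\rho_n\to\infty$, $\rho_n=o(n^{1/5})$ and $\rho_n^2\varepsilon_n\to0$;*

*(b) $\pi_n(t)=t+\omega(140q^5t)$, where $\omega$ is a regularity modulus and $q\ge2/(1-\kappa)$;*

*(c) $c_n\equiv0$ and $\pi_n(t)=t+\omega(140q_n^5t)$, where $\omega$ is a regularity modulus and $q_n$ is given by rule (15).*

*Proof.* By Lemma 2 and Theorem 5, $F$ is closed and convex. Put
$$p=P_Fx_0,\qquad d=\|p-x_0\|,\qquad t_n=\max\big\{\tau_n,\sqrt{(1+d^2)\varepsilon_n/\nu}\big\}.$$

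*Step 1. We show that, for large $n$, stage $n$ has a candidate $y$ with $\|y-x_0\|\le d$ and $\sigma_n(y)\le t_n$.*

Take $n$ with $\tau_n\le\nu/2$ and $n\tau_n^4>d^2$, and suppose that there is no such candidate. We have $p\in Q_0$. Assume that $k<n$, that $y_k$ is defined and that $p\in Q_k$. Then
$$\|y_k-x_0\|^2+\|y_k-p\|^2\le d^2.$$

If $y_k$ is not a candidate, then $p\in C_k$ because $W$ is nonexpansive. Moreover, every $z\in C_k$ satisfies $\|z-y_k\|\ge\frac12\|y_k-Wy_k\|\ge\tau_n^2$.

If $y_k$ is a candidate, then $\sigma:=\sigma_n(y_k)>t_n$. Averaging (2) over the exponents $n+1,\dots,2n$ gives
$$\langle y_k-R_ny_k,y_k-p\rangle\ge\nu\sigma^2-\tfrac12(1+d^2)\varepsilon_n\ge\tfrac\nu2\sigma^2\ge\tau_n\sigma^2 .$$
So again $p\in C_k$. Since $\|y_k-R_ny_k\|\le\sigma$, every $z\in C_k$ satisfies $\|z-y_k\|\ge\tau_n\sigma\ge\tau_n^2$.

In both cases $p\in C_k\cap Q_k$. Hence $y_{k+1}$ is defined, $\|y_{k+1}-x_0\|\le d$, and $\langle y_{k+1}-p,x_0-y_{k+1}\rangle\ge0$, which continues the induction. As $y_{k+1}\in C_k\cap Q_k$,
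$$\|y_{k+1}-x_0\|^2\ge\|y_k-x_0\|^2+\|y_{k+1}-y_k\|^2\ge\|y_k-x_0\|^2+\tau_n^4 .$$
After $n$ steps we obtain $d^2\ge n\tau_n^4$, a contradiction.

*Step 2. In case (c), we show that $q_n$ is eventually a constant $q$, and that (6) holds with this $q$ along subsequences of $\{x_n\}$.*

The sets $D_n$ increase, so a pair rejected once is rejected at all later stages. Take an integer $q'\ge1/\nu$, and take $J'$ with $q'\gamma_j/2\le(4q')^{-8}$ for $j\ge J'$. By (2) and $c_j=0$, the pair $(q',J')$ is never rejected. Hence $(q_n,J_n)$ is eventually a constant pair $(q,J)$.

The closure $C'$ of $\bigcup_nD_n$ is convex, is invariant under $S$, and contains every $x_n$. By continuity, (15) holds for all $x,y\in C'$ and $j\ge J$. So $q$ is admissible for $S|_{C'}$, whose orbits are bounded because $F\neq\emptyset$. The claim follows from Theorem 5 applied to $S|_{C'}$, since $\operatorname{Fix}(S|_{C'})\subset\operatorname{Fix}(S)$.

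*Step 3. We show that $\sigma_n(x_n)\to0$.*

In all three cases $\pi_n(t_n)\to0$. By Step 1 and the choice of $x_n$,
$$\limsup_n\big(\|x_n-x_0\|+\pi_n(\sigma_n(x_n))\big)\le d.\tag{16}$$
Thus $\{x_n\}$ and $\{\sigma_n(x_n)\}$ are bounded. For large $n$ the point $x_n$ is a candidate, so $x_n-Wx_n\to0$. Every weak cluster point of $\{x_n\}$ therefore belongs to $\Omega$.

In case (a), the claim follows from (16) and $\rho_n\to\infty$. In cases (b) and (c), consider any subsequence with $x_{n_i}\rightharpoonup w$ and $\sigma_{n_i}(x_{n_i})\to s$. By (16),
$$\|w-x_0\|+s+\omega(140q^5s)\le d .$$
In particular, (14) applies to $w$. Together with (6), it gives
$$d\le\|w-x_0\|+d(w,F)\le\|w-x_0\|+\omega(140q^5s).$$
Comparing the two inequalities gives $s=0$.

*Step 4. We show that $x_n\to p$.*

Let $w$ be a weak cluster point of $\{x_n\}$. By Step 3 and Theorem 5, $w\in F$. By (16), $\|w-x_0\|\le d$, so $w=p$. Thus $x_n\rightharpoonup p$ and $\limsup\|x_n-x_0\|\le\|p-x_0\|$. In a Hilbert space these two facts imply $x_n\to p$. ∎

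**Corollary 8.** *Let the standing assumptions of Theorem 7 hold, and suppose that $S(\Omega)\subset\Omega$ or $\operatorname{Fix}(S)\subset\Omega$. Then cases (b) and (c) apply with $\omega(t)=t$.*

*In particular, taking $\Omega=C$ and $W=I$, one obtains strong convergence to $P_{\operatorname{Fix}(S)}x_0$ from evaluations of $S$ and a bound below 1 for $\kappa$. If $c_n\equiv0$, no constant of $S$ is needed.*

*Proof.* If $\operatorname{Fix}(S)\subset\Omega$, then $F=\operatorname{Fix}(S)$ and (14) is trivial. Suppose that $S(\Omega)\subset\Omega$. Let $u\in\operatorname{Fix}(S)$ and $z=P_\Omega u$. Since $S^nz\in\Omega$, we have $\langle G_nz,z-u\rangle\le0$. By (2), $G_nz\to0$, so $z\in F$. For $w\in\Omega$ it follows that
$$d(w,F)\le\|P_\Omega w-P_\Omega u\|\le\|w-u\|.$$
Take the infimum over $u$. ∎

**Remark 9.** Theorem 7 compares with earlier results as follows.

(i) Case (a) covers every problem covered by Theorem CH, for instance with $\rho_n=\min\{n^{1/6},\varepsilon_n^{-1/4}\}$. It needs neither boundedness of $F$, nor uniform continuity of $S$, nor the value of $\kappa$. Only the order of the errors matters: the single choice $\rho_n=\log\log(n+2)$ works whenever $\gamma_n+c_n=o((\log\log n)^{-2})$.

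(ii) In cases (b) and (c) the errors may be unknown and may tend to zero arbitrarily slowly. This is the principal gain over [1, 2, 3, 5, 6]. In contrast with [7], every $\kappa<1$ is allowed and each stage uses finitely many evaluations.

(iii) The algorithm differs from that of [1], and its stages are more expensive. In cases (a) and (b), stage $n$ uses at most $2n^2$ evaluations of $S$. Rule (15) costs far more, and case (c) is meant as a solvability result. The step sizes in $W$ still use the constants in (H).

(iv) We do not know whether the bound for $\kappa$ can be dropped in case (b) when $c_n\not\equiv0$.

## 5. Nonconvergence Theorem

In this section we show that information on the errors and on the regularity cannot both be omitted, even in finite dimension. A *deterministic method* evaluates $S$ at points chosen from the earlier answers and outputs $x_1,x_2,\dots$, each after finitely many evaluations. It may know $C$, $f$ and $x_0$ completely. The proof combines a resisting oracle [18] with an oscillation argument of the kind used in [19].

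**Theorem 10.** *There are a compact convex set $C\subset\mathbf R^4$ and a convex function $f$ with $1$-Lipschitz gradient that have the following property. For every deterministic method there is a uniformly continuous $S:C\to C$ such that:*

* *$S$ satisfies (1) with $\kappa=0$ and $\gamma_n\equiv0$;*
* *$F=\Gamma\cap\operatorname{Fix}(S)$ is nonempty;*
* *the method does not produce a sequence converging to a point of $F$.*

*Moreover, either $c_n$ decays geometrically or $\operatorname{Fix}(S)\subset\Gamma$.*

*Proof. Step 1. We define $C$ and $f$.*

Write the points of $C=[0,1]\times[0,1]^2\times[-1,1]$ as $(s,u,t)$. For $k\ge1$ put $g_k=(1/k,1/k^2)$. Let $Z$ be the closed convex hull of the points $(g_k,(-1)^k)$. Set $f=\frac12d(\cdot,[0,1]\times Z)^2$, so that $\Gamma=[0,1]\times Z$.

The affine function $l_k(u)=u_2-2u_1/k+1/k^2$ satisfies $l_k(g_j)=(1/j-1/k)^2$. Hence
$$|t-(-1)^k|\le2k^2(k+1)^2\,l_k(u)$$
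holds at the points generating $Z$, and therefore on all of $Z$. So $(g_k,t)\in Z$ only for $t=(-1)^k$. On the other hand, $(0,t)\in Z$ for all $t\in[-1,1]$.

*Step 2. We describe a family of mappings.*

Let $[a_0,b_0]=[0,1]$, and let $[a_{i+1},b_{i+1}]$ be the second or the third quarter of $[a_i,b_i]$. Let $s^*$ be the common point of these intervals, and let $h_i\to h$ in $[0,1]^2$. Define
$$\chi(a_i)=a_i+4^{-i-1},\quad\chi(b_i)=b_i-4^{-i-1},\quad\chi(s^*)=s^*,$$
$$\psi(a_i)=\psi(b_i)=h_i,\quad\psi(s^*)=h .$$
Extend both functions affinely to each $[a_i,a_{i+1}]$ and $[b_{i+1},b_i]$. They are continuous. The inequality $|\chi(s)-s^*|\le\frac23|s-s^*|$ holds at the nodes, and hence everywhere.

Put $S(s,u,t)=(\chi(s),\psi(s),t)$. This mapping is uniformly continuous, and
$$S^n(s,u,t)=(\chi^n(s),\psi(\chi^{n-1}(s)),t).$$
The first two components converge uniformly to $(s^*,h)$. So (1) holds with $\kappa=\gamma_n=0$ and with $c_n$ equal to the squared diameter of their joint range. If $\{h_i\}$ is eventually constant, then $c_n=O((4/9)^n)$. Also,
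$$\operatorname{Fix}(S)=\{(s^*,h)\}\times[-1,1].$$

*Step 3. We choose the mapping while the method runs.*

Start with a counter $k=1$ and with $h_0=g_1$. At the $i$th action of the method, whether an evaluation or an output, choose $[a_i,b_i]$ and put $h_i=g_k$.

* If the action is an evaluation at $(s,u,t)$, choose the interval so that $s\notin(a_i,b_i)$. Then $S(s,u,t)$ does not depend on later choices, and we return this value.
* If the action is an output whose last coordinate $t$ satisfies $(-1)^kt>\frac12$, increase $k$ by one.

If the method stops acting, complete the construction with $h_i=g_k$. In every case $\{h_i\}$ converges, and all answers agree with the resulting mapping $S$.

If the counter has a final value $k$, then $c_n$ decays geometrically and $F=\{(s^*,g_k,(-1)^k)\}$. All later outputs satisfy $(-1)^kt\le\frac12$, so the method fails.

Otherwise $h=0$ and $\operatorname{Fix}(S)\subset\Gamma$. The last coordinates of the outputs are infinitely often above $\frac12$ and infinitely often below $-\frac12$, so the method fails again. ∎

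Each mapping produced in Theorem 10 is handled by Theorem 7, either by case (a) with $\rho_n=\log\log(n+2)$ or by case (b) with $q=2$ and $\omega(t)=t$. Thus cases (a) and (b) cannot be merged into one deterministic method that is not told which of them applies.
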